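\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dllite}{\textit{DL-Lite}\ensuremath{_{\mathcal A}}}
\newcommand{\adom}{\mathrm{adom}}
\newcommand{\crep}{\mathrm{crep}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\eff}{\rightsquigarrow}
\newcommand{\n}[1]{\mathsf{#1}}
\newcommand{\Co}{\mathcal C_0}
\newcommand{\F}{\mathcal F}
\newcommand{\dia}{\langle-\rangle}
\newcommand{\bx}{[-]}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\EXP}{\textsc{ExpTime}}

\title{The Price of Repair in Unbounded Join-Free\\ Knowledge and Action Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

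\begin{document}
\maketitle

\begin{abstract}
Inconsistency-aware Knowledge and Action Bases (KABs) react to an inconsistent
state by rejecting it, by repairing it, or by switching to consistent query
answering. On run-bounded KABs, verification is decidable under all of these
semantics. We separate them on a class with unbounded states: the
\emph{join-free} KABs, whose actions have no parameters, whose effects contain
no joins, and whose services return fresh identifiers. Under rejection, every
first-order $\mu$-calculus property of such a KAB can be rewritten into a
first-order query over the initial ABox. For certain repair, bold repair and
consistent query answering, we classify all \dllite{} TBoxes: verification
either remains first-order rewritable or is undecidable, depending only on how
the individuals of conflicting assertions overlap. A better repair policy
cannot always help. With the single axiom $\exists P\sqsubseteq\neg\exists Q$,
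reachability is undecidable under every repair service that deletes only
conflicting assertions, even if the service sees the whole history and is not
computable. For join-free KABs without service calls, the data complexity is in
$\mathrm{AC}^0$, $\Theta_2^p$-complete or \EXP-complete, and we determine which
for each TBox and each of the four semantics.
\end{abstract}

\section{Introduction}

Processes that act on a knowledge base are infinite-state systems, and their
temporal properties are undecidable in general. Knowledge and Action Bases
(KABs) \citep{kab} model such processes by a description logic TBox, an
initial ABox, and actions that rewrite the ABox and bring in new individuals.
Verification of first-order $\mu$-calculus properties has been shown decidable
when the number of individuals in each run, or in each state, is bounded
\citep{dcds,generic}.

\citet{source} made KABs inconsistency-aware. The standard semantics rejects an
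action whose result contradicts the TBox. They added three alternatives: moving
to a maximal consistent subset of the result (bold repair), moving to the
intersection of these subsets (certain repair), and keeping the result while
using consistent query answering. They proved that verification of run-bounded
KABs is decidable in each case. They also asked how bold repair relates to
certain repair, and how repairs relate to consistent query answering. Later,
\citet{gkab} compiled the repair semantics into the standard one.

These results suggest that inconsistency handling comes for free. However, a
run-bounded KAB has a finite abstraction under each of the semantics, and the
compilation uses joins and action parameters, either of which already causes
undecidability on unbounded states. To see what repair itself costs, one needs
a class of KABs that is decidable without being bounded.

In this work we give such a class, the \emph{join-free} KABs, and answer both
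questions for it. Its actions have no parameters, its effects contain no joins,
and its services return fresh identifiers. Process conditions and temporal
properties are unrestricted, and states may grow into arbitrarily large grids
or linear orders. For this class we prove the following.

\begin{itemize}
\item Under the standard semantics, verification reduces to evaluating a
first-order (FO) sentence over the initial ABox (Theorem~\ref{thm:std}).
\item Under each of the other three semantics, every \dllite{} TBox either
preserves this property or makes reachability undecidable. We give the exact
criterion, and it separates all four semantics (Theorem~\ref{thm:class}).
\item We characterize the TBoxes for which some repair service that looks only
at the conflicting assertions preserves decidability
(Theorem~\ref{thm:cd}). For some very simple TBoxes, every service between
certain and bold repair fails, whatever information it uses
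(Theorem~\ref{thm:all}).
\item Without service calls, where our semantics are those of \citet{source},
the same criterion determines the data complexity (Theorem~\ref{thm:sf}).
\end{itemize}

Our positive results use regression \citep{reiter}. The closest earlier work is
that of \citet{zc}, who verify Golog programs with unbounded effects over a
two-variable logic by showing that regression yields finitely many formulas. We
obtain such finiteness in the presence of unbounded object creation, full FO
queries and quantification across states. To do so we view an action as a
copying transduction \citep[cf.][]{ce}. \citet{recency} also treat unbounded
states with fresh values, by an under-approximation for properties of single
runs. All proofs are given in the appendix.

\section{Preliminaries}

\subsection{\dllite{} Knowledge Bases}

Basic roles $R$ have the form $P$ or $P^-$, and basic concepts $B$ the form $N$
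or $\exists R$, for role names $P$ and concept names $N$. A \dllite{} TBox $T$
is a finite set of axioms $B_1\sqsubseteq B_2$, $B_1\sqsubseteq\neg B_2$,
$R_1\sqsubseteq R_2$, $R_1\sqsubseteq\neg R_2$ and $(\n{funct}\ R)$, in which
functional roles are not specialized. An ABox $A$ is a finite set of assertions
$N(a)$ and $P(a,b)$ over standard names, and $\adom(A)$ is its set of
individuals. Consistency and entailment always refer to $T$. Concept and role
names that do not occur in $T$ are \emph{auxiliary}.

\paragraph{Queries.}
An ECQ is an FO formula whose atoms $[q]$ are unions of conjunctive queries
(UCQs) evaluated under certain answers. Its quantifiers range over $\adom(A)$.
A UCQ is \emph{atomic} if it consists of one atom, which may contain constants
and existential variables. We use the following standard consequences of query
rewriting in \dllite{} \citep{eql,dllite}.
\begin{enumerate}
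\item[(F1)] Consistency of an ABox, and the answers to an ECQ over a consistent
ABox, are defined by computable FO formulas.
\item[(F2)] A minimal inconsistent ABox has at most two assertions, neither of
them auxiliary. If it has two, they share an individual.
\item[(F3)] A consistent ABox entails a closed atomic query iff one of its
assertions does. Such an assertion contains all individuals of the query.
\end{enumerate}

\paragraph{Repairs.}
A \emph{b-repair} of $A$ is a maximal consistent subset of $A$. The
\emph{c-repair} $\crep(A)$ is the intersection of all b-repairs. It consists of
the assertions that lie in no minimal inconsistent subset of $A$. The
\emph{consistent answers} to a UCQ are the tuples that are certain answers over
every b-repair \citep{lembo}.

\subsection{Knowledge and Action Bases}

A \emph{specification} $(T,\Gamma,\Pi)$ consists of a TBox, a finite set of
actions and a process. It comes with a finite signature and a finite set $\Co$
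of constants that may be used in actions, conditions and properties. A KAB is a
specification together with a consistent initial ABox $A_0$.

An action is a finite set of effects $[q^+]\land Q^-\eff E$. Here $q^+$ is a
UCQ, and $Q^-$ is an ECQ whose free variables are free in $q^+$. The head $E$
is a set of atoms whose terms are free variables of $q^+$, constants, or
\emph{service calls} $f(\vec t\,)$ on zero or more such variables and
constants. The \emph{result} of the action is the union of its heads,
instantiated with all answers to their bodies. Thus an assertion persists only
if some effect copies it. The process is a finite set of rules
$Q\mapsto\gamma$, which allow the action $\gamma$ when the ECQ $Q$ holds. In
general KABs, the answers to $Q$ also supply parameters to $\gamma$.

\paragraph{Execution semantics.}
Under the \emph{standard semantics}, an action can be executed only if its
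result is consistent. Under the inconsistency-tolerant
\emph{it-semantics}, every result becomes a state, and all UCQs in effects,
conditions and properties are evaluated under consistent answers.

Under a repair semantics, each action step is followed by a repair step. A
\emph{repair service} assigns to every history ending with a result $A$ a
nonempty set of possible outcomes $A'$, where
\[
  \crep(A)\subseteq A'\subseteq A \quad\text{and}\quad A' \text{ is consistent.}
\]
The service need not be computable, and it may depend on the history and on the
names of individuals. In the history-dependent case, the transition system is
the tree of histories. The \emph{b-semantics} is given by the service that
offers all b-repairs, and the \emph{c-semantics} by the one that offers only
$\crep(A)$.

\paragraph{Verification formalism.}
We use the logics of \citet{source}. Formulas are given by
\[
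 \Phi ::= Q \mid \neg\Phi \mid \Phi_1\land\Phi_2 \mid \exists x.\Phi \mid
 \dia\Phi \mid Z \mid \mu Z.\Phi ,
\]
where $Q$ is an ECQ, and $Z$ has arity zero and occurs positively under its
binder. A quantifier ranges over the current active domain, and its value can
be used in all later states. We write $\bx$ for the dual of $\dia$. Under a
repair semantics, modalities come in pairs, one for the action step and one for
the repair step, so that only repaired states are queried.

Let $\Diamond$ stand for $\dia\dia$ under a repair semantics and for $\dia$
otherwise, and let $\Box$ be its dual. Our undecidability results need only the
property $\Reach=\mu Z.([\n{Acc}(c)]\lor\Diamond Z)$, where $c\in\Co$.

\section{Verification of Standard Join-Free KABs}

A specification or KAB is \emph{join-free} if it satisfies three conditions.
\begin{enumerate}
\item Actions have no parameters.
\item The body of each effect is $\n{true}$ or has the form $[q^+]\land Q^-$,
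where $q^+$ is atomic and $Q^-$ is a Boolean combination of atomic queries,
\emph{each with exactly the free variables of $q^+$}.
\item Services return fresh identifiers. Formally, a state is a pair $(A,U)$,
where $U$ is the set of names used so far, initially $\adom(A_0)\cup\Co$. The
distinct ground calls of one step receive distinct values outside $U$. These
are chosen nondeterministically and added to $U$.
\end{enumerate}
Condition~3 departs from \citet{source}, whose services are deterministic and
may return any value. Heads and process conditions are not restricted.

\begin{example}\label{ex:run}
An action that opens a university term may copy the current assertions and add
\begin{align*}
 \n{true} &\eff \{\n{Student}(f())\},\\
 [\n{Student}(x)]\land\neg[\exists y.\n{enrolled}(x,y)]
   &\eff \{\n{enrolled}(x,g())\},\\
 [\n{enrolled}(x,y)]\land\neg[\n{passed}(x,y)]
   &\eff \{\n{sits}(x,h(x,y)),\ \n{examOf}(h(x,y),y)\}.
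\end{align*}
It admits a student, opens one course for all idle students, and schedules an
exam for each open enrolment. It is join-free, and repeating it makes the ABox
grow without bound. The body $[\n{Student}(x)]\land[\n{enrolled}(x,y)]$ would
be a join, since its atoms have different free variables.
\end{example}

Fix a TBox $T$ and a semantics. We call verification \emph{FO-rewritable} if,
from any join-free specification with TBox $T$ and any closed formula $\Phi$,
one can compute an FO sentence that holds in a consistent $A_0$ iff the KAB
started in $A_0$ satisfies $\Phi$. Here $A_0$ is read as a structure on
$\adom(A_0)\cup\Co$. Verification is then decidable, and in $\mathrm{AC}^0$ in
data complexity. We call verification \emph{undecidable} in the following
strong sense: for one fixed join-free specification with TBox $T$, it is
undecidable which initial ABoxes satisfy $\Reach$.

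\begin{theorem}\label{thm:std}
For every \dllite{} TBox, verification of join-free KABs under the standard
semantics is FO-rewritable.
\end{theorem}

The reason is that information flows in one direction. An individual can learn
about its incident edges, but an existing edge between non-constant individuals
cannot learn about its endpoints. We use this to show that regression preserves
quantifier rank, once quantifiers range over edges as well as individuals. All
fixpoint iterations then stay within a finite set of formulas.

None of the three conditions can be dropped.

\begin{proposition}\label{prop:tight}
For the empty TBox and the standard semantics, verification becomes undecidable
if join-free KABs are extended with any one of the following: action
parameters, joins, or additional deterministic services that may return any
value.
\end{proposition}

\section{Repair Semantics and Consistent Query Answering}

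\subsection{The Shape of Conflicts}

A \emph{conflict} of $T$ is a minimal inconsistent ABox with two assertions. It
is \emph{parallel} if the two assertions have the same set of individuals,
\emph{nested} if one set is properly contained in the other, and
\emph{crossing} otherwise. The \emph{level} of $T$ is
\begin{itemize}
\item[0] if $T$ has no conflict;
\item[1] if $T$ has conflicts, all of them parallel;
\item[2] if $T$ has a nested conflict but no crossing one;
\item[3] if $T$ has a crossing conflict.
\end{itemize}
The level is computable in polynomial time, by testing the pairs of assertions
over three individuals.

\begin{example}\label{ex:levels}
The TBox $\{\n{Student}\sqsubseteq\neg\n{Staff}\}$ has level~1. Adding
$\exists\n{enrolled}\sqsubseteq\n{Student}$ gives level~2, because of the
conflict $\{\n{enrolled}(a,b),\n{Staff}(a)\}$. Adding also
$\exists\n{teaches}\sqsubseteq\n{Staff}$ gives level~3, because of
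$\{\n{enrolled}(a,b),\n{teaches}(a,b')\}$. Any satisfiable functional role
gives level~3 as well.
\end{example}

\subsection{Verification Under the Three Semantics}

\begin{theorem}\label{thm:class}
Let $T$ be a \dllite{} TBox of level $\ell$. Verification of join-free KABs
with TBox $T$ is
\begin{enumerate}
\item under the c-semantics, FO-rewritable if $\ell\le1$ and undecidable
otherwise;
\item under the it-semantics and under the b-semantics, FO-rewritable if
$\ell=0$ and undecidable otherwise.
\end{enumerate}
If all UCQs in processes and properties must be atomic, the only change is that
the it-semantics becomes FO-rewritable at level~1.
\end{theorem}

A conflict that is not parallel acts as a hidden join, because an edge learns
about one of its endpoints by being deleted. A parallel conflict carries no
such information. It does, however, offer an independent choice at unboundedly
many places, which bold repair and consistent query answering can exploit.

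The four semantics are therefore strictly ordered by the cases in which they
are decidable. The standard semantics is separated from c at level~2, c from it
at level~1, and it from b at level~1 with atomic queries. It also follows that
no computable compilation of the other three semantics into the standard one,
such as that of \citet{gkab} for repairs, can preserve join-freeness.

\section{Arbitrary Repair Services}

One may hope to avoid undecidability by designing a better repair service. Call
a service \emph{maximal} if it returns only b-repairs. Call it
\emph{conflict-determined} if the sets $A\setminus A'$ that it may delete
depend only on $A\setminus\crep(A)$. Bold and certain repair are
conflict-determined. So are maximum-cardinality repairs and repairs preferred
under a fixed priority on assertions \citep{bbg}.

\begin{theorem}\label{thm:cd}
Consider join-free KABs with a \dllite{} TBox $T$.
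\begin{enumerate}
\item If $T$ has level at most~2, verification is FO-rewritable under some
deterministic conflict-determined service. This service is maximal unless $T$
has a conflict $\{P(a,b),P(b,a)\}$.
\item If $T$ has level~3, verification is undecidable under every
conflict-determined service.
\end{enumerate}
\end{theorem}

A service that sees the whole history could try to recognize that the process
is simulating a computation, and choose its deletions to obstruct it. For
common kinds of TBoxes this is impossible.

\begin{theorem}\label{thm:all}
Consider join-free KABs with a \dllite{} TBox $T$.
\begin{enumerate}
\item Suppose there are distinct role names $P,Q$ such that the minimal
inconsistent sets of $P$- and $Q$-assertions are exactly the sets
$\{P(a,b),Q(a,b')\}$. Then verification is undecidable under \emph{every}
repair service.
\item Suppose two assertions of the same role form a crossing conflict. Then
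verification is undecidable under every maximal repair service.
\end{enumerate}
In each case one specification works for all the services concerned, and the
result also holds for robust reachability,
$\mu Z.([\n{Acc}(c)]\lor\dia\bx Z)$.
\end{theorem}

The first case covers $\{\exists P\sqsubseteq\neg\exists Q\}$ and the level-3
TBox of Example~\ref{ex:levels}. The second covers every TBox with a
satisfiable role that is functional or has disjoint domain and range.

For the first case, the process presents the service with sets of edges of a
linear order. The service is forced to split every set that contains a path of
length two. By choosing which part to keep, the process can separate any two
individuals, and so isolate any individual it wants. The repair service thereby
supplies the action parameters that join-free KABs lack.

\section{Service-Free KABs}

A KAB without service calls is weakly acyclic, and its semantics are those of
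\citet{source}. Verification is then decidable, but the levels still govern its
data complexity. Below, an upper bound holds for every fixed specification and
property, and a lower bound for some. The class $\Theta_2^p$ is polynomial time
with parallel access to an NP oracle.

\begin{theorem}\label{thm:sf}
For every \dllite{} TBox, the data complexity of verifying join-free KABs
without service calls is as follows.
\begin{center}\upshape
\begin{tabular}{c|cccc}
level & standard & c & it & b\\ \hline
0 & in $\mathrm{AC}^0$ & in $\mathrm{AC}^0$ & in $\mathrm{AC}^0$ & in $\mathrm{AC}^0$\\
1 & in $\mathrm{AC}^0$ & in $\mathrm{AC}^0$ & $\Theta_2^p$-complete & \EXP-complete\\
2, 3 & in $\mathrm{AC}^0$ & \EXP-complete & \EXP-complete & \EXP-complete
\end{tabular}
\end{center}
\end{theorem}

\section{Conclusion}

Join-free KABs have unbounded states, yet under the standard semantics their
verification reduces to FO query evaluation. On this class, the shape of the
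conflicts of a TBox determines which forms of inconsistency handling preserve
decidability, and for some TBoxes no repair service does. Two questions remain.
We do not know whether Theorem~\ref{thm:all} extends to all repair services for
all TBoxes of level~3. Moreover, our bound on the size of the rewriting is
non-elementary, and we have not determined the combined complexity.

\begin{thebibliography}{99}\small

\bibitem[Abdulla et~al.(2016)]{recency}
P.~A. Abdulla, C.~Aiswarya, M.~F. Atig, M.~Montali, and O.~Rezine.
Recency-bounded verification of dynamic database-driven systems.
In \emph{Proc.\ PODS}, 2016.

\bibitem[Bagheri~Hariri et~al.(2013a)]{dcds}
B.~Bagheri Hariri, D.~Calvanese, G.~De Giacomo, A.~Deutsch, and M.~Montali.
Verification of relational data-centric dynamic systems with external services.
In \emph{Proc.\ PODS}, 2013.

\bibitem[Bagheri~Hariri et~al.(2013b)]{kab}
B.~Bagheri Hariri, D.~Calvanese, M.~Montali, G.~De Giacomo, R.~De Masellis, and
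P.~Felli. Description logic Knowledge and Action Bases.
\emph{J.\ Artificial Intelligence Research}, 46, 2013.

\bibitem[Bienvenu(2012)]{bienvenu}
M.~Bienvenu. On the complexity of consistent query answering in the presence of
simple ontologies. In \emph{Proc.\ AAAI}, 2012.

\bibitem[Bienvenu et~al.(2014)]{bbg}
M.~Bienvenu, C.~Bourgaux, and F.~Goasdou\'e. Querying inconsistent description
logic knowledge bases under preferred repair semantics.
In \emph{Proc.\ AAAI}, 2014.

\bibitem[Calvanese et~al.(2007)]{eql}
D.~Calvanese, G.~De Giacomo, D.~Lembo, M.~Lenzerini, and R.~Rosati.
EQL-Lite: Effective first-order query processing in description logics.
In \emph{Proc.\ IJCAI}, 2007.

\bibitem[Calvanese et~al.(2009)]{dllite}
D.~Calvanese, G.~De Giacomo, D.~Lembo, M.~Lenzerini, A.~Poggi,
M.~Rodr\'{\i}guez-Muro, and R.~Rosati. Ontologies and databases: The
\textit{DL-Lite} approach. In \emph{Reasoning Web}, LNCS 5689, 2009.

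\bibitem[Calvanese et~al.(2013)]{source}
D.~Calvanese, E.~Kharlamov, M.~Montali, A.~Santoso, and D.~Zheleznyakov.
Verification of inconsistency-aware Knowledge and Action Bases.
In \emph{Proc.\ IJCAI}, 2013. Extended version: arXiv:1304.6442.

\bibitem[Calvanese et~al.(2015)]{gkab}
D.~Calvanese, M.~Montali, and A.~Santoso. Verification of generalized
inconsistency-aware Knowledge and Action Bases. In \emph{Proc.\ IJCAI}, 2015.
Extended version: arXiv:1504.08108.

\bibitem[Calvanese et~al.(2018)]{generic}
D.~Calvanese, G.~De Giacomo, M.~Montali, and F.~Patrizi. First-order
$\mu$-calculus over generic transition systems and applications to the
situation calculus. \emph{Information and Computation}, 259, 2018.

\bibitem[Chandra et~al.(1981)]{cks}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation.
\emph{J.\ ACM}, 28(1), 1981.

\bibitem[Courcelle and Engelfriet(2012)]{ce}
B.~Courcelle and J.~Engelfriet. \emph{Graph Structure and Monadic Second-Order
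Logic}. Cambridge University Press, 2012.

\bibitem[Erd\H{o}s and Hajnal(1968)]{eh}
P.~Erd\H{o}s and A.~Hajnal. On chromatic number of infinite graphs.
In \emph{Theory of Graphs (Proc.\ Colloq., Tihany, 1966)}, 1968.

\bibitem[Giannotti et~al.(1991)]{choice}
F.~Giannotti, D.~Pedreschi, D.~Sacc\`a, and C.~Zaniolo. Non-determinism in
deductive databases. In \emph{Proc.\ DOOD}, 1991.

\bibitem[Lembo et~al.(2010)]{lembo}
D.~Lembo, M.~Lenzerini, R.~Rosati, M.~Ruzzi, and D.~F. Savo.
Inconsistency-tolerant semantics for description logics.
In \emph{Proc.\ RR}, 2010.

\bibitem[Reiter(2001)]{reiter}
R.~Reiter. \emph{Knowledge in Action}. MIT Press, 2001.

\bibitem[Wagner(1987)]{wagner}
K.~W. Wagner. More complicated questions about maxima and minima, and some
closures of NP. \emph{Theoretical Computer Science}, 51, 1987.

\bibitem[Zarrie{\ss} and Cla{\ss}en(2016)]{zc}
B.~Zarrie{\ss} and J.~Cla{\ss}en. Decidable verification of Golog programs over
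non-local effect actions. In \emph{Proc.\ AAAI}, 2016.

\end{thebibliography}

\appendix

\section{Scopes and Regression}

Fix a join-free specification. Throughout, ``determined'' means determined by a
function that is computable from the specification.

\paragraph{Scopes and types.}
Individuals outside $\Co$ are \emph{ordinary}. A \emph{scope} of a state
$(A,U)$ is one of the following tuples of distinct ordinary individuals: the
empty tuple, a tuple $(a)$ with $a\in U$, or a tuple $(a,b)$ whose entries
occur together in an assertion of $A$. Any arrangement of some of the entries
of a scope is again a scope. An \emph{extension} of $s$ is a scope that has $s$
as a prefix, possibly $s$ itself.

Let $\at(s)$ be the set of assertions of $A$ whose ordinary individuals are
exactly the entries of $s$, with the $i$-th entry replaced by a placeholder
$i$. The \emph{type} of $s$ is defined by downward recursion on its length:
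\[
 \tp(s)=\bigl(\,|s|,\ \at(s),\ \{\tp(sb)\mid sb\text{ is a scope}\}\,\bigr).
\]
There are finitely many types, and $\tp(s)$ determines the set of types of the
extensions of $s$.

\paragraph{Locality.}
Atomic queries are \emph{local} in a set of states if two conditions hold there
for every atomic query $q$ with constants in $\Co$. First, the ordinary
individuals of each answer to $q$ form a scope. Second, if the tuple $\vec a$
is built from constants and from all entries of a scope $s$, then whether
$\vec a$ is an answer is determined by $q$, by $\tp(s)$, and by how $\vec a$ is
built from $s$.

A \emph{block} of $A$ consists of all its assertions with a given set of
individuals.

\begin{lemma}\label{lem:local}
Atomic queries are local under certain answers in consistent states. If $T$ has
level at most~1, they are local under consistent answers in all states.
\end{lemma}

\begin{proof}
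By (F3), a certain answer $\vec a$ is witnessed by one assertion containing all
its individuals. So the ordinary individuals of $\vec a$ form a scope $s$, and
the witness is recorded in $\at(s')$ for an extension $s'$ of $s$. The
existence of a witness is thus determined by $\tp(s)$.

At level at most~1, every conflict lies within a block. A b-repair is therefore
a union of independently chosen b-repairs of the blocks. By (F3), $\vec a$ is a
consistent answer iff there is a block all of whose b-repairs entail
$q(\vec a)$. Such a block involves all individuals of $\vec a$, so it is again
recorded in $\at(s')$ for an extension $s'$ of $s$.
\end{proof}

When considering one action step, we identify each value returned in that step
with the ground call that produced it. This is sound by Condition~3. A
\emph{template} of arity $k\le2$ is a tuple of at most two distinct terms in
which exactly the placeholders $1,\dots,k$ occur. Each term is a placeholder or
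a service call on placeholders and constants. There are finitely many
templates. For a scope $s$ of length $k$, let $\tau[s]$ be the template $\tau$
with $s$ substituted for its placeholders.

\begin{lemma}\label{lem:step}
Let a join-free action be executed in a state where atomic queries are local.
\begin{enumerate}
\item Every scope of the result is $\tau[s]$ for a template $\tau$ and a scope
$s$ of the old state.
\item Whether $\tau[s]$ is a scope of the result, and if so its type, is
determined by $\tau$ and $\tp(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{support} of a tuple or assertion is the set of old ordinary
individuals in it, including those inside service calls. An assertion of the
result is produced by an answer to the body of an effect. Its support lies
among the ordinary individuals of that answer, which form a scope. Now a scope
of the result is empty, or consists of one old individual, or has all its
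entries in one produced assertion. In each case its support can be arranged as
an old scope. This proves~1.

We prove~2 by downward induction on the length of $\tau$. Let $t=\tau[s]$. An
assertion whose ordinary individuals are the entries of $t$ has all entries of
$s$ in its support. It can therefore be produced only by an answer whose
ordinary individuals form an extension $s'$ of $s$. Every atomic query in the
body has \emph{all} variables of the effect free. By locality, the truth of the
body on such a tuple is determined by $\tp(s')$. Hence $\at(t)$ is determined
by $\tp(s)$.

Next, each scope $tb$ of the result equals $\tau'[s']$, where $s'$ is an
extension of $s$ and $\tau'$ is a template that adds one term to $\tau$.
Conversely, every such $\tau'[s']$ has the form $tb$. By induction, $\tau'$ and
$\tp(s')$ determine whether it is a scope and what its type is. Hence $\tp(s)$
determines the set of types of the scopes $tb$.

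Finally, $t$ is a scope iff it is empty, or it consists of one old individual,
or $\at(t)\ne\emptyset$, or some $tb$ is a scope.
\end{proof}

A deterministic repair service is \emph{local} if, for every scope $s$, the
assertions of $\at(s)$ that it keeps are determined by $\tp(s)$. By downward
induction on $|s|$, the type of $s$ then determines whether $s$ remains a scope
and what its new type is. So Lemma~\ref{lem:step} also holds for an action
followed by a local repair.

\paragraph{Scope formulas.}
We view a state as a structure whose elements are its scopes. It has a unary
predicate for each type. It also has binary predicates $E_{ij}(z,z')$, saying
that the $i$-th entry of $z$ exists and equals the $j$-th entry of $z'$. A
\emph{scope formula} is an FO formula over this finite vocabulary, without
equality. We identify an ordinary individual $a$ with the scope $(a)$.

Every FO formula over the ABox, with free variables ranging over the ordinary
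individuals in $U$, translates into a scope formula. Quantifiers are split into
constants and unary scopes, and equality becomes $E_{11}$. An atom is looked up
in the type of the scope formed by its ordinary individuals, and is false if
there is no such scope. Conversely, scopes and types of an initial state are
FO-definable in $A_0$. So a scope sentence about that state translates into an
FO sentence over $A_0$.

\begin{lemma}\label{lem:reg}
Let $\gamma$ be a join-free action, possibly followed by a local repair. For
each scope formula $\varphi(\vec x)$ one can compute a scope formula
$\varphi^\gamma(\vec x)$ with the following property. In a state $(A,U)$ where
atomic queries are local, and for ordinary $\vec a$ in $U$,
$\varphi^\gamma(\vec a)$ holds iff $\varphi(\vec a)$ holds after $\gamma$. The
map $\varphi\mapsto\varphi^\gamma$ commutes with Boolean connectives, adds no
free variables, and does not increase quantifier rank.
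\end{lemma}

\begin{proof}
Assign a template $\tau_i$ to each free variable $z_i$. We define
$\varphi^{\vec\tau}$ so that $\varphi^{\vec\tau}(\vec s)$ holds before the step
iff $\varphi(\tau_1[s_1],\tau_2[s_2],\dots)$ holds after it, whenever all
$\tau_i[s_i]$ are scopes after it.

By Lemma~\ref{lem:step}(2), a type atom becomes a disjunction of type atoms. An
atom $E_{ij}$ asks whether two instantiated terms are identical. It becomes
$\n{false}$ or a possibly empty conjunction of $E$-atoms. Boolean connectives
are kept. By Lemma~\ref{lem:step}(1), we can put
\[
 (\exists z.\psi)^{\vec\tau}=\bigvee_{\tau}\exists z.\bigl(
 \mathit{ok}_\tau(z)\land\psi^{\vec\tau,\tau}\bigr),
\]
where $\mathit{ok}_\tau(z)$ is the disjunction of the types for which $\tau[z]$
is a scope after the step. To obtain $\varphi^\gamma$, assign the template
$(1)$ to every free variable.
\end{proof}

\section{First-Order Rewritability}

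\begin{lemma}\label{lem:fo}
Consider a join-free specification, a closed formula $\Phi$, and a semantics in
which each step is an action, possibly followed by a local repair. Suppose a
set of states is closed under steps, and that in this set
\begin{enumerate}
\item atomic queries are local, and
\item the ECQs of $\Phi$ and the executability of each action are defined by
computable scope formulas.
\end{enumerate}
Then one can compute a scope sentence equivalent to $\Phi$ on this set.
\end{lemma}

\begin{proof}
A local repair is deterministic, so every pair of modalities is equivalent to
$\Diamond$ or $\Box$. We may assume that the quantifiers of $\Phi$ range over
ordinary individuals, by treating each constant of the active domain in a
separate disjunct. Rename variables so that a quantifier of $\Phi$ nested
inside $j-1$ others binds $x_j$. Let $k$ be the maximal nesting depth. Let $r$
bound the quantifier ranks of the formulas in hypothesis~2 and of those
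expressing membership in the active domain.

For $j\le k$, let $\F_j$ consist of the Boolean combinations of scope formulas
that, for some $i\le j$, have free variables among $x_1,\dots,x_i$ and rank at
most $r+k-i$. Then $\F_0\subseteq\dots\subseteq\F_k$. The number of
inequivalent formulas in $\F_j$ has a computable finite bound $N_j$. By
Lemma~\ref{lem:reg}, $\F_j$ is closed under $\varphi\mapsto\varphi^\gamma$.

We translate each subformula at depth $j$ into $\F_j$. We assume that each of
its free fixpoint variables, bound at depth $i\le j$, has been assigned a
formula of $\F_i$. For every valuation of $x_1,\dots,x_j$, the translation will
be correct on the states whose set $U$ contains the values. These states are
closed under steps, because $U$ only grows. ECQs, fixpoint variables and
Boolean connectives are immediate.

\emph{Modalities.} If $\Psi$ translates to $\psi$, then $\Diamond\Psi$
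translates to $\bigvee_\gamma(\mathit{exec}_\gamma\land\psi^\gamma)$, where
$\mathit{exec}_\gamma$ defines executability. This is correct because
Lemma~\ref{lem:reg} holds for every choice of fresh values.

\emph{Quantifiers.} Let $\Psi$ translate to $\psi\in\F_{j+1}$. Write $\psi$ as
$\bigvee_m(\chi_m\land\theta_m)$, where $\chi_m\in\F_j$ and $\theta_m$ has rank
at most $r+k-j-1$. Let $\mathit{act}(x)$ say that $x$ is a unary scope in the
active domain. Then $\exists x_{j+1}.\Psi$ translates to
\[
 \bigvee_m\bigl(\chi_m\land\exists x_{j+1}.(\mathit{act}(x_{j+1})\land\theta_m)\bigr),
\]
which is in $\F_j$.

\emph{Fixpoints.} For $\mu Z.\Psi$ at depth $j$, let $\psi_0=\n{false}$, and
let $\psi_{m+1}$ be the translation of $\Psi$ with $Z$ assigned $\psi_m$. These
formulas lie in $\F_j$. Under every valuation they define the increasing
sequence of approximants. Two of $\psi_0,\dots,\psi_{N_j}$ are equivalent, so
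the sequence is stationary from $N_j$ on. Hence $\psi_{N_j}$ defines the least
fixpoint.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:std}}

Apply Lemma~\ref{lem:fo} to the consistent states. Atomic queries are local by
Lemma~\ref{lem:local}, and ECQs are definable by (F1). An action $\gamma$ is
executable iff the condition of one of its rules holds and
$\mathit{cons}^\gamma$ holds, where $\mathit{cons}$ defines consistency as in
(F1). Finally, translate the resulting scope sentence into an FO sentence over
$A_0$. \qed

\subsection{Proof of the Positive Cases of Theorem~\ref{thm:class}}

At level at most~1, certain repair treats each block separately, so it is
local. Lemma~\ref{lem:fo} applies to the consistent states. At level~0 there is
a unique b-repair, obtained by deleting the assertions that are inconsistent on
their own. So the b- and c-semantics coincide.

For the it-semantics, apply Lemma~\ref{lem:fo} to the set of all states, using
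the second part of Lemma~\ref{lem:local}. At level~0, consistent answers are
certain answers over the unique b-repair, which is FO-definable. Hence all ECQs
are definable. At level~1, the consistent answers to an atomic query are
determined by types. Hence ECQs built from atomic queries are definable. \qed

\subsection{Proof of Theorem~\ref{thm:cd}(1)}

Order the concept and role names. Say that an assertion $\alpha$
\emph{precedes} $\beta$ if it has more individuals, or equally many and an
earlier name. The service first deletes the assertions that are inconsistent on
their own, and both members of every conflict $\{P(a,b),P(b,a)\}$. It then goes
through the remaining assertions in order of precedence, and keeps each one
unless it conflicts with a preceding assertion that was kept.

As there is no crossing conflict, two conflicting assertions with equally many
individuals lie in one block. If they also have the same name, they form a pair
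$\{P(a,b),P(b,a)\}$. So after the first phase, the two members of each conflict
are comparable, and the outcome is consistent by (F2). The service deletes only
assertions outside $\crep(A)$, and its deletions depend only on those. If there
is no conflict $\{P(a,b),P(b,a)\}$, every deleted assertion is inconsistent
with the outcome, so the service is maximal.

The fate of an assertion with two individuals depends only on its block. The
fate of an assertion with one individual $a$ depends on its block and on which
two-individual blocks at $a$ exist, up to renaming the other individual. This
is determined by the type of $(a)$, or of the empty scope if $a\in\Co$. The
service is thus local, and Lemma~\ref{lem:fo} applies to the consistent
states. \qed

\section{Selectors}

\paragraph{Conventions.}
We describe processes as nondeterministic programs. The control location is an
auxiliary assertion about the constant $c$. Each action sets the next location
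and copies all other auxiliary predicates, except those it reassigns. Names of
$T$ are never copied. Assignments such as $\n{S}:=\n{S}\cap\exists\n{W}$ or
$\n{W}:=\n{W}\setminus Q^-$ are expressed by join-free effects. By (F2), no
repair service deletes an auxiliary assertion. Under every semantics, an atomic
query on an auxiliary name simply reads the ABox.

A \emph{chain} of length $n$ consists of ordinary individuals $a_1,\dots,a_n$
and the auxiliary assertions $\n{Cell}(a_j)$, $\n{First}(a_1)$,
$\n{Last}(a_n)$, $\n{Less}(a_j,a_k)$ for $j<k$, and
$\n{Next}_{j\bmod2}(a_j,a_{j+1})$ for $j<n$. Both $\n{Next}_0$ and $\n{Next}_1$
are matchings.

A \emph{selector}, for a TBox and a semantics, is a join-free subprogram that
changes no auxiliary data except a concept $\n{Sel}$ and its own scratch
predicates. We require that whenever it is started on a chain, and for every
$j<n$, some execution exits with $\n{Sel}=\{a_j\}$. Other executions may exit
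with any value of $\n{Sel}$, or not exit at all.

\begin{lemma}\label{lem:sel}
If there is a selector, verification is undecidable. If the selector makes no
service calls, verification without service calls is \EXP-hard in data
complexity. The reductions add only atomic UCQs.
\end{lemma}

\begin{proof}
Let $M$ be a one-tape Turing machine whose head moves at every step and never
goes left of its starting cell. For an input $w$ and $n\ge|w|+3$, let $A_{w,n}$
be a chain of length $n$ together with the initial location, $\n{Head}(a_2)$,
and concepts $\n{Sym}_\sigma$ that spell $w$ from $a_2$ on, with blanks
elsewhere.

Each state of $M$ is a location, and accepting states assert $\n{Acc}(c)$. For
each transition, a rule tests the state and the symbol under the head. Its
action overwrites that symbol, using unions and differences with $\n{Head}$,
and enters a private copy of the selector. For a right move, the rule at the
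exit has the condition
\[
 \exists y.[\n{Sel}(y)]\ \land\ \forall y.\Bigl([\n{Sel}(y)]\to\exists x.
 \bigl([\n{Head}(x)]\land([\n{Next}_0(x,y)]\lor[\n{Next}_1(x,y)])\bigr)\Bigr).
\]
Left moves are symmetric. The rule assigns $\n{Head}:=\n{Sel}$ and enters the
new state. Every execution that passes this test simulates the transition
correctly. If the target cell is not $a_n$, some execution passes it.

For undecidability, let $M$ be deterministic with an undecidable language. Add
a \emph{prelude} that appends any number of blank cells, one at a time, using
\begin{gather*}
 \n{true}\eff\{\n{Cell}(f()),\n{Last}(f()),\n{Sym}_{\mathit{blank}}(f())\},\\
 [\n{Last}(x)]\eff\{\n{Next}_i(x,f())\},\qquad
 [\n{Cell}(x)]\eff\{\n{Less}(x,f())\}.
\end{gather*}
Here $\n{Last}$ is not copied, and the rule requires the last cell to have an
incoming $\n{Next}_{1-i}$-edge. Then $A_{w,|w|+3}$ satisfies $\Reach$ iff $M$
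accepts $w$.

For hardness, omit the prelude. Since \EXP{} equals alternating polynomial
space \citep{cks}, we can take for $M$ an alternating polynomial-space machine
with an \EXP-complete language, and choose $n$ polynomial in $|w|$ and large
enough. Let $\mathit{Univ}$ say that the location is a universal state of $M$.
Then $M$ accepts $w$ iff $A_{w,n}$ satisfies
\[
 \mu Z.\bigl([\n{Acc}(c)]\lor(\mathit{Univ}\land\Box Z)\lor
 (\neg\mathit{Univ}\land\Diamond Z)\bigr). \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}

Each feature provides a subprogram that can replace the selector in
Lemma~\ref{lem:sel}. With a parameter $p$ ranging over $\n{Cell}$, use
$\n{true}\eff\{\n{Sel}(p)\}$. With joins, start from $\n{Sel}:=\n{First}$ and
repeatedly reassign $\n{Sel}$ by
$[\n{Sel}(x)\land\n{Next}_i(x,y)]\eff\{\n{Sel}(y)\}$ for $i=0,1$. With a
deterministic service $g$, reassign $\n{Time}$ by
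$\n{true}\eff\{\n{Time}(f())\}$, and then $\n{Sel}$ by
$[\n{Time}(x)]\eff\{\n{Sel}(g(x))\}$. The argument of $g$ is new, so its value
can be any cell. \qed

\section{Undecidability Under Repair and Consistent Query Answering}

\subsection{Proof of the Negative Cases of Theorem~\ref{thm:class}}
\label{app:neg}

\paragraph{Case 1: levels 2 and 3, all three semantics.}
Take a conflict that is not parallel. By (F2) it can be written as
$\{\alpha(x,y),\beta(x,z)\}$ with $x,y,z$ distinct, where $\alpha$ mentions $x$
and $y$, and $\beta$ mentions $x$ and possibly $z$. The selector starts with
$\n{Sel}:=\n{First}$. Any number of times, it chooses $i\in\{0,1\}$, executes
\[
 [\n{Next}_i(x,y)]\eff\{\alpha(x,y)\},\qquad [\n{Sel}(x)]\eff\{\beta(x,c)\},
\]
and in the next step reassigns $\n{Sel}$ by
\[
 [\n{Next}_i(x,y)]\land\neg[\alpha(x,y)]\eff\{\n{Sel}(y)\}.
\]
Suppose $\n{Sel}=\{a_j\}$ with $j<n$, and choose $i=j\bmod2$. The
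$\alpha$-assertions lie on disjoint pairs, and each assertion is consistent on
its own. By (F2), the only minimal inconsistent subset of the result is
$\{\alpha(a_j,a_{j+1}),\beta(a_j,c)\}$.

Certain repair deletes $\alpha(a_j,a_{j+1})$, and so does one of the two
b-repairs. By (F3) it is then no longer entailed, since no other assertion over
the names of $T$ contains $a_{j+1}$. For the same reason it is not a consistent
answer. All other $\alpha$-assertions survive. Under each semantics, $\n{Sel}$
can therefore become $\{a_{j+1}\}$. This is a selector without service calls.

\paragraph{Case 2: level 1, b-semantics.}
Take a parallel conflict $\{\alpha(x,y),\beta(x,y)\}$, where either both
assertions mention $y$ or neither does. Neither entails the other, since each
is consistent on its own. Choose $i$ and execute
$[\n{Next}_i(x,y)]\eff\{\alpha(x,y),\beta(x,y)\}$. A b-repair keeps exactly one
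of the two assertions on each edge, and the choices are independent. Reassign
$\n{Sel}$ by $[\n{Next}_i(x,y)]\land[\alpha(x,y)]\eff\{\n{Sel}(x)\}$, omitting
the first conjunct if $\alpha$ does not mention $y$. Every $\{a_j\}$ with $j<n$
can be obtained. This too is a selector without service calls.

Lemma~\ref{lem:sel} settles Cases~1 and~2, using only atomic UCQs.

\paragraph{Case 3: level 1, it-semantics.}
Take $\alpha,\beta$ as in Case~2, and take the deterministic machine $M$ and
the prelude from Lemma~\ref{lem:sel}. We use computation tables of $M$ with a
border symbol at both ends of each row, in which an accepting row repeats.

After the prelude, the process records in concepts $\n{Init}_\sigma$ the symbol
of each cell in the first row. These are Boolean combinations of $\n{First}$,
$\n{Last}$, $\n{Head}$ and the $\n{Sym}$-concepts. It sets $\n{Row}:=\n{Cell}$,
and sets both $\n{H}$ and $\n{RowEdge}$ to $\n{Next}_0\cup\n{Next}_1$. It then
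adds any number of rows, using
\begin{align*}
 [\n{Row}(x)]&\eff\{\n{V}(x,g(x)),\ \n{Row}(g(x)),\ \n{Cell}(g(x))\},\\
 [\n{RowEdge}(x,y)]&\eff\{\n{H}(g(x),g(y)),\ \n{RowEdge}(g(x),g(y))\},
\end{align*}
where $\n{Row}$ and $\n{RowEdge}$ are not copied. The result is a grid whose
last row is $\n{Row}$.

Encode the table symbols by $k$ bits. A further action asserts, for each cell
$x$ and each $i\le k$,
\[
 \n{Bit}_i(x,u),\quad \n{Pair}(u,v),\quad \alpha(u,v),\quad \beta(u,v),
 \qquad\text{where } u=g_i(x),\ v=h_i(x).
\]
The b-repairs of this state correspond to the labellings of the grid by $k$-bit
codes. In a b-repair, the query
$\exists u,v.(\n{Bit}_i(x,u)\land\n{Pair}(u,v)\land\alpha(u,v))$ says that bit
$i$ of $x$ is~1. The same query with $\beta$ says that it is~0. Every variable
occurs in an auxiliary atom, so it can only be matched to a named individual.

As in the Cook--Levin theorem, a labelling fails to be an accepting table iff
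it contains one of finitely many local errors. These are an unused code, a cell
that disagrees with its $\n{Init}$-concept, an illegal $2\times3$ window
(including a move onto a border), and a non-accepting state in the last row.
Each is described by conjunctive queries. Let $q$ be their union.

Under consistent answers, $\neg[q]$ holds iff some b-repair contains no error.
Let the process assert $\n{Acc}(c)$ in that case. Then $\Reach$ holds iff some
grid carries an accepting table, that is, iff $M$ accepts $w$. \qed

\subsection{Proof of Theorem~\ref{thm:cd}(2)}

Take a crossing conflict $\{\alpha(x,y),\beta(x,z)\}$. We modify the
construction of Case~1 in three ways. The constant $c$ in $\beta(x,c)$ is
replaced by a fresh value $g(x)$. At each repetition, the process may exchange
the roles of $\alpha$ and $\beta$. The prelude ends with an action that renames
every cell $x$ to $h(x)$ in all assertions about the chain and the tape.

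The exit tests of Lemma~\ref{lem:sel} still ensure that $\Reach$ holds only if
$M$ accepts. Conversely, suppose $M$ accepts within $t\ge1$ steps, and let the
prelude build a sufficiently long chain. The simulation moves $\n{Sel}$ across
each edge at most $t$ times. We choose the new names $b_1,\dots,b_n$ of the
cells so that all these moves are possible.

Let $b_1$ be any unused name. Given $b_j$, take disjoint sets $Y,Z$ of $2t$
names each, none of them used or considered so far. For $(y,z)\in Y\times Z$,
consider the results $A$ with
\[
 A\setminus\crep(A)=\{\alpha(b_j,y),\beta(b_j,z)\}.
\]
The service has the same possible deletions on all of them. It can delete
$\alpha(b_j,y)$ or it can delete $\beta(b_j,z)$, and one of these alternatives
holds for at least half of the pairs. So either some $y$ has $t$ partners $z$
for which $\alpha(b_j,y)$ can be deleted, or some $z$ has $t$ partners $y$ for
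which $\beta(b_j,z)$ can be deleted. Let $b_{j+1}$ be this $y$ or $z$.

To move from $b_j$ to $b_{j+1}$, the process puts the deletable assertion on
the edges, and $g(b_j)$ returns a partner that has not been used yet. As in
Case~1, some outcome of the repair step then leads to $\n{Sel}=\{b_{j+1}\}$.
Hence $\Reach$ holds. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

We give selectors in which the process can \emph{force} $\n{Sel}=\{a\}$, for
any cell $a$ and against any of the services concerned, within a number of
steps bounded in terms of the length of the chain. In the construction of
Lemma~\ref{lem:sel}, acceptance then implies robust reachability. Robust
reachability implies $\Reach$, which implies acceptance. This gives all claims
of the theorem.

\paragraph{Part 1.}
The following selector adapts the classical argument that shift graphs have
unbounded chromatic number \citep{eh}.
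\begin{enumerate}
\item Set $\n{Sel}:=\n{Cell}$.
\item Repeat any number of times:
 \begin{enumerate}
 \item Set $\n{W}:=\n{Less}$.
 \item Repeat any number of times: execute the \emph{probe}
 $[\n{W}(x,y)]\eff\{P(x,y),Q(y,x)\}$, and after the repair replace $\n{W}$ by
 one of $\n{W}\cap P$, $\n{W}\setminus P$, $\n{W}\cap Q^-$ and
 $\n{W}\setminus Q^-$.
 \item Replace $\n{Sel}$ by $\n{Sel}\cap\exists\n{W}$ or by
 $\n{Sel}\cap\exists\n{W}^-$.
 \end{enumerate}
\end{enumerate}
The assertion $Q(y,x)$ does not entail $P(x,y)$, since otherwise
$\{Q(y,x),Q(x,z)\}$ would be inconsistent. Symmetrically, $P(x,y)$ does not
entail $Q(y,x)$. By (F3), step~(b) therefore reads exactly which assertions of
the probe survived.

Suppose $\n{W}$ contains a path $u\to v\to w$. We claim that, whatever the
service does, $P$ or $Q^-$ splits $\n{W}$ into two nonempty parts. As $\n{W}$
is finite and acyclic, some edge starts at a vertex without incoming edges. Its
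$P$-assertion is in no conflict, so it survives. Likewise, some edge ends at a
vertex without outgoing edges, and its $Q$-assertion survives. On the other
hand, $Q(v,u)$ and $P(v,w)$ form a conflict, so one of them is deleted. If
$P(v,w)$ is deleted, then $P$ splits $\n{W}$. If $Q(v,u)$ is deleted, then
$Q^-$ does. This proves the claim.

Let $a\in\n{Sel}$ be the target and $b$ another member of $\n{Sel}$. Let $e$ be
the $\n{Less}$-edge between them. In step~(b), the process probes as long as
$\n{W}$ has a path of length two. Each time it takes a proper split and keeps
the part containing $e$. Since $\n{W}$ shrinks, this ends with $e\in\n{W}$ and
no path of length two.

If $e=(a,b)$, then $a$ now has an outgoing $\n{W}$-edge and $b$ has none. If
$e=(b,a)$, then $a$ has an incoming $\n{W}$-edge and $b$ has none. In either
case step~(c) can remove $b$ and keep $a$. After at most $n-1$ rounds,
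$\n{Sel}=\{a\}$.

\paragraph{Part 2.}
A crossing conflict within one role has one of two forms.

If it is $\{P(u,v),P(v,w)\}$, use the selector of Part~1 with the probe
$[\n{W}(x,y)]\eff\{P(x,y)\}$ and without $Q$. When $\n{W}$ has a path of length
two, the probe is inconsistent, while each of its assertions is consistent. A
b-repair thus keeps a nonempty proper subset of them. So $P$ splits $\n{W}$,
and the rest of the argument is unchanged.

If it is $\{R(u,v),R(u,w)\}$ for a basic role $R$, we use the key as a choice
operator, in the manner of \citet{choice}. Set $\n{Pool}:=\n{Cell}$. Any number
of times, execute $[\n{Pool}(x)]\eff\{R(c,x)\}$, reassign $\n{Sel}$ by
$[\n{Pool}(x)]\land[R(c,x)]\eff\{\n{Sel}(x)\}$, and set
$\n{Pool}:=\n{Pool}\setminus\n{Sel}$. While $\n{Pool}$ is nonempty, every
b-repair keeps exactly one assertion $R(c,x)$. So $\n{Sel}$ runs through all
singletons, and the process exits when it sees $\{a\}$. \qed

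\section{Service-Free KABs}

\subsection{Proof of Theorem~\ref{thm:sf}}

The $\mathrm{AC}^0$ entries follow from Theorems~\ref{thm:std}
and~\ref{thm:class}.

\paragraph{The \EXP{} entries.}
There are at most exponentially many ABoxes over $\adom(A_0)\cup\Co$. Their
successors, repairs and consistent answers can be computed in exponential time.
A fixed formula can be evaluated in time polynomial in the size of the
resulting system. Hardness follows from Lemma~\ref{lem:sel} with the selectors
of Cases~1 and~2 in Appendix~\ref{app:neg}.

\paragraph{Membership in $\Theta_2^p$.}
Consider the it-semantics at level~1. By Lemma~\ref{lem:local},
Lemma~\ref{lem:step} applies in every state. Without service calls, no new
scopes arise. Each action therefore acts on types by a fixed partial function,
undefined where a scope disappears. The ABox obtained by a sequence of actions
is determined by $A_0$ and by the composition of these functions.

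The number of compositions does not depend on $A_0$. So we can list in
polynomial time a constant number of ABoxes that include all reachable ones,
together with the result of each action on them. For a fixed UCQ, being a
consistent answer is in coNP. We ask the oracle in parallel about every listed
ABox, every UCQ in $\Pi$ or $\Phi$, and every candidate tuple. With these
answers, the transitions and the truth of $\Phi$ are computed in polynomial
time.

\paragraph{Hardness for $\Theta_2^p$.}
The following problem is $\Theta_2^p$-hard \citep{wagner}. Given 3CNF formulas
$\varphi_1,\dots,\varphi_{2m}$ such that $\varphi_j$ is satisfiable whenever
$\varphi_{j+1}$ is, decide whether the number of satisfiable ones is odd. We
encode each formula as in the usual coNP-hardness proof for consistent query
answering \citep{bienvenu}.

Take a parallel conflict $\{\alpha(x,y),\beta(x,y)\}$. In $A_0$, represent each
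propositional variable by an assertion $\n{Pair}(u,v)$ on two individuals of
its own. Auxiliary roles link each formula to its clauses, and each clause to
its variables, with one role for each position and sign. A role $\n{Couple}$
links $\varphi_{2j-1}$ to $\varphi_{2j}$.

The only action copies these assertions and executes
$[\n{Pair}(x,y)]\eff\{\alpha(x,y),\beta(x,y)\}$. The b-repairs of its result
correspond to the truth assignments. A fixed UCQ $q(x)$, with one disjunct for
each pattern of three signs, says that some clause of the formula $x$ is false.
Thus $\varphi_j$ is a consistent answer to $q$ iff it is unsatisfiable. The
number of satisfiable formulas is odd iff the KAB satisfies
\[
 \dia\,\exists x.\exists y.\bigl([\n{Couple}(x,y)]\land\neg[q(x)]\land[q(y)]\bigr).
\]
This completes the proof. \qed

\end{document}
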